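# Learning of Finite Unions of Tree Patterns with Cross Links and Repeated Variables from Equivalence and Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linked term tree is an ordered tree pattern whose arcs may be joined by arbitrary cross links. It describes graphs with a distinguished ordered spanning tree, and its variables stand for linked fragments that may be repeated. We determine how much repetition can be learned without superset queries, assuming that labels are in infinite supply and that hypotheses are finite sets of patterns. Give a variable label with $e$ link ends the weight $1+e$. The *index* of a pattern is the largest $h$ such that the labels occurring at least $h$ times have total weight at least $h$. For every class specified by the weights and occurrence counts of variable labels, finite unions are learnable in polynomial time from equivalence and membership queries if and only if the index is bounded. Subset queries do not move this boundary. For an unrestricted pattern of size $n$ and counterexamples of polynomial size, the optimal learning time is $n^{\Theta(n^{2/3})}$, and it is $n^{\Theta(\sqrt n)}$ when there are no links. If the order of siblings is dropped, two variable labels already force time $2^{\Omega(\sqrt n)}$.

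## 1. Introduction

Documents produced from a common template often contain the same fragment in several places. Their elements are nested as an ordered tree, and they also point to one another, so that a document is a graph built on a tree. We study the identification of a finite collection of such templates in Angluin's exact learning model [2].

A *term tree* is an ordered tree pattern with internal variables, each of which can be replaced by a tree. Over an infinite alphabet, finite unions of term trees without repeated variables are learnable in polynomial time from equivalence and restricted subset queries [9]. Matsumoto, Suzuki, Shoudai, Miyahara and Uchida [10] allowed arbitrary repetition, at the price of superset queries. Their lower bound concerns equivalence queries that return no counterexample, and it holds even for trees without variables. It therefore leaves open whether repetition requires superset queries, and how much repetition the standard equivalence and membership queries can handle.

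We answer both questions, for term trees and for the larger class of *linked term trees*. Links may cross and form cycles, so the graphs described need not be planar or of bounded treewidth. A variable may carry any number of link ends, and its value may have any number of links of its own.

First, we give a single algorithm, using equivalence and membership queries, that runs in polynomial time whenever the index of the target is bounded. The number of repeated variables may be unbounded, and the algorithm never matches a pattern against a tree. Second, we prove an unconditional converse for every class defined by weights and occurrence counts. Third, we show that on the unrestricted classes the algorithm is optimal up to a constant factor in the exponent. **Table 1** lists the results.

**Table 1** Learning from equivalence and membership queries, with or without subset queries. Labels are in infinite supply, and hypotheses are finite sets of patterns. The last column is for one unrestricted pattern of size $n$ and counterexamples of polynomial size.

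| Patterns | Polynomial time | Unrestricted class |
|---|---|---|
| Linked term trees | iff the index is bounded | $n^{\Theta(n^{2/3})}$ |
| Term trees | iff the index is bounded | $n^{\Theta(\sqrt n)}$ |
| Unordered term trees | fails for index 2 | $2^{\Omega(\sqrt n)}$ |

Among earlier positive results, Arimura, et al. [4] learned unions of first-order terms, whose repeated variables stand for whole subtrees. The algorithms for gapped forests [5] and graph patterns [11] do not allow internal variables to repeat. Kearns and Pitt [8] learned string patterns with a fixed number of variables under product distributions. On the negative side, Angluin [2] gave an exponential bound for string patterns with single patterns as hypotheses. Amoth, et al. [1] proved hardness for unordered patterns with many repeated leaf variables.

We borrow several ideas. Simulating subset queries by membership queries comes from [4], and comparing two examples position by position goes back to Plotkin [12]. Fixing the lengths of all values is a standard device for word equations [13]. Lemma 3 is a tree analogue of the defect theorem [6], and its local contractions resemble recompression [7]. The lower bounds follow the method of approximate fingerprints [3].

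Sections 2 and 3 define the patterns and the learning model. Section 4 presents and analyzes the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

Labels are either *constants* or *variable labels*, and each label has a *degree* $e\ge0$. We assume that there are countably infinitely many labels of each kind and degree, and that they can be enumerated efficiently.

**Definition 1.** A *linked term tree*, or simply a *pattern*, is a rooted ordered tree with labeled arcs, together with a set of *links*. An arc whose label has degree $e$ has $e$ *sockets*, numbered from 1 to $e$. The links form a perfect matching on the sockets. A link between two sockets of one arc is a *loop*. The *size* $|t|$ of a pattern $t$ is its number of vertices plus its number of sockets. A pattern without variable labels is *ground*.

An arc labeled $c$ is called a *$c$-arc*.

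**Definition 2.** A *value* for a variable label $x$ of degree $e$ is a labeled ordered tree with at least one arc, together with a *designated* leaf, a list of $e$ distinct *open* sockets, and a perfect matching on the other sockets.

A *substitution* $\theta$ assigns values $\theta(x)$ to variable labels. To form $t\theta$, replace every $x$-arc of $t$ by its own copy of $\theta(x)$, as follows.

- The root of the copy is identified with the upper vertex of the arc. Its children take the place of the arc in the sibling order.
- The designated leaf is identified with the lower vertex of the arc.
- The link end at socket $i$ of the arc is moved to the $i$-th open socket of the copy.

Thus each link of $t\theta$ is either *inherited* from $t$ or *internal* to one copy of a value.

For example, two $x$-arcs of degree 1 that are linked to each other describe two copies of a fragment, with a link between corresponding places.

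We write $s\preceq t$ if $s=t\theta$ for some $\theta$. This relation is transitive and implies $|s|\ge|t|$. The language $L(t)$ consists of the ground patterns $s\preceq t$. For a finite set $R$ of patterns, $L(R)=\bigcup_{t\in R}L(t)$. Renaming a variable label, or renumbering its sockets in the same way at all its arcs, does not change the language.

If only labels of degree 0 are admitted, in patterns and values alike, we obtain exactly the term trees of [10]. We call this the *link-free case*.

The *word* $\langle t\rangle$ records a depth-first traversal of $t$, with the letter $c^+$ for going down a $c$-arc and $c^-$ for coming back. The arc *owns* these two positions. The word determines $t$ apart from its links. The word of a value $\theta(x)$ is cut at the designated leaf into two nonempty *segments* $\alpha_x$ and $\beta_x$. Then $\langle t\theta\rangle$ arises from $\langle t\rangle$ by the replacements $x^+\mapsto\alpha_x$ and $x^-\mapsto\beta_x$. In particular, the preorder of the arcs within a copy is the same in all copies.

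**Definition 3.** The *weight* of a variable label is one plus its degree. The *profile* of a pattern is the multiset of pairs (weight, number of occurrences) of its variable labels. The *index* of a pattern, or of its profile, is the largest $h\ge 0$ such that the labels occurring at least $h$ times have total weight at least $h$.

If the index is at most $h$, then the labels occurring more than $h$ times have total weight at most $h$. In the link-free case, the index is the usual $h$-index of the occurrence counts.

A *generic instance* $\hat s$ of $s$ is obtained by replacing its variable labels by distinct constants of the same degrees that do not occur in $s$. The next lemma is the compactness argument of [10].

**Lemma 1.** If $s\preceq r$, then $\hat s\in L(r)$. The converse holds if the new constants of $\hat s$ do not occur in $r$.

*Proof.* The first claim follows from $\hat s\preceq s$. If $\hat s=r\theta$, then turning the new constants back into variable labels in the values of $\theta$ gives $s=r\theta'$. □

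## 3. Learning Model

The *target* $R_*$ is a set of $m$ patterns of size at most $n$. A hypothesis $R$ is any finite set of patterns, not necessarily with the profiles of the target. We consider the following queries.

1. *Membership query*: Is the ground pattern $T$ in $L(R_*)$?
2. *Equivalence query*: Is $L(R)=L(R_*)$? If not, a counterexample in the symmetric difference is returned.
3. *Subset query*: Is $L(R)\subseteq L(R_*)$? If not, an element of $L(R)-L(R_*)$ is returned.

A learner is deterministic. For every teacher it must halt and output some $R$ with $L(R)=L(R_*)$. It runs in *polynomial time* if, at every moment, the time used is polynomial in $m$, $n$ and $\ell$. Here $\ell\ge2$ bounds the size of the counterexamples to equivalence queries received so far.

Counterexamples to subset queries are not counted in $\ell$, since a learner could otherwise gain time by asking about a large tree. Labels are handled at unit cost. A query or an output takes at least one step, and at least one step for each pattern in it.

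## 4. Learning Finite Unions of Linked Term Tree Languages

### 4.1 An Overview of the Learning Algorithm

The algorithm generalizes each positive counterexample for as long as it stays inside the target. It uses two operations.

**Split.** Let $C$ be a nonempty set of arcs of $s$ with a common label $c$. The split $s[C]$ gives these arcs one new variable label of the same degree. It is *proper* if $c$ is a constant or if $C$ omits some $c$-arc.

**Fold.** A pattern $s'$ is a fold of $s$ if $s$ results from $s'$ by substituting a value $g$ for a single label $w$ of $s'$. Here the labels of $g$ are distinct variable labels that do not occur in $s'$, and $g$ has one of two forms:

- two arcs and no links, where the arcs are in series or are siblings;
- one arc with one loop.

A fold thus merges two labels or deletes a loop. Up to renaming and renumbering, it is determined by one occurrence of $g$ in $s$. So all folds can be listed in polynomial time.

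For an arc $B$, let $\sigma_i(B)$ be the arc at the other end of the link at socket $i$ of $B$, and let $\sigma_0(B)=B$. Given $s$ and a finite set $H$ of earlier results, consider the following sets of arcs of $s$.

- **(C1)** The first $|H|$ members of a list of all nonempty sets of arcs, ordered by cardinality.
- **(C2)** For each two-letter factor of $\langle s\rangle$, the owners of the first letters of its occurrences, and likewise the owners of the second letters.
- **(C3)** For labels $c,c'$ and numbers $i,j$, the $c$-arcs whose socket $i$ is linked to socket $j$ of a $c'$-arc.
- **(C4)** For a label $c$ and numbers $i,j\ge0$, the $c$-arcs $B$ such that $\sigma_i(B)$ precedes $\sigma_j(B)$ in preorder.
- **(C5)** For $t\in H$ and letters $\gamma,\delta$, the owners of the positions at which $\langle s\rangle$ has $\gamma$ and $\langle t\rangle$ has $\delta$.
- **(C6)** For $t\in H$ with the same unlabeled tree as $s$, a set in (C3), and numbers $i',j'\le|t|$, those arcs $B$ of the set for which $t$ has no link from socket $i'$ of $B$ to socket $j'$ of $\sigma_i(B)$.

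Let $\mathit{Cand}(s,H)$ consist of the proper splits by these sets and all folds of $s$. It can be computed in time polynomial in $|s|$ and the total size of $H$. Each candidate $s'$ satisfies $s\preceq s'$.

To *test* a pattern, we ask a membership query on a generic instance whose new constants have appeared in no earlier query or counterexample. Let $p_1,p_2,\ldots$ enumerate all patterns, with $p_i$ computable in time polynomial in $i$. This enumeration serves only to ensure halting when the teacher keeps enlarging the counterexamples. The algorithm is shown in **Fig. 1**.

```
Algorithm LEARN
begin
  H := ∅;  G := ∅;
  while the equivalence query on H ∪ G returns a counterexample T do
    if the membership query on T returns "no" then
      begin H := ∅;  G := ∅ end
    else begin
      s := T;
      while some s' in Cand(s, H) passes the test do s := s';
      H := H ∪ {s};
      if p_|H| passes the test then G := G ∪ {p_|H|}
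    end;
  output H ∪ G
end.
```

**Fig. 1** Algorithm *LEARN*.

The difficulty is to bound the number of counterexamples. We show that a pattern which admits no further generalization is determined by a few numerical parameters.

### 4.2 The Structure of Stable Patterns

Call a pattern *sound* if it is $\preceq r$ for some $r\in R_*$. It is *stable for $H$* if it is sound and no member of $\mathit{Cand}(s,H)$ is sound.

For the analysis, fix numbers $d,k,e$ with the following property. Each $r\in R_*$ has at most $k$ variable labels that occur more than $d$ times, and their degrees sum to at most $e$. These labels are *heavy*, and the other variable labels of $r$ are *light*. We apply the same words to their values and segments.

Throughout this subsection, $s=r\theta$ with $r\in R_*$ is stable for $H$, where $|s|\le\ell$ and $|H|\ge\ell^d$. The *orbit* of an arc of $\theta(x)$ is the set of its copies in $s$. A union of orbits is called *closed*.

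A split by a closed set can be carried out inside the values of $\theta$, so it is sound. Stability therefore gives the following rule.

> (∗) If a nonempty closed set in (C1)–(C6) has a common label $c$, then $c$ is a variable label and the set contains every $c$-arc.

Similarly, a fold is sound if it can be carried out inside the values, keeping their designated leaves and open sockets. No such fold can exist.

**Lemma 2.** Every light value is a single arc with all its sockets open. Its label is a variable label that occurs in no other value.

*Proof.* Let $x$ be light. The orbit of an arc of $\theta(x)$ has at most $d$ elements. There are at most $\ell^d$ nonempty sets of at most $d$ arcs, so the orbit is in (C1). By (∗), the arc has a variable label that occurs nowhere else in the values.

Suppose that $\theta(x)$ has two or more arcs. If it has a leaf other than the designated one, then the arc into that leaf has an adjacent sibling or is the only child of another arc. If it has no such leaf, it is a path. In each case two of its arcs can be folded inside $\theta(x)$, which is impossible.

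So $\theta(x)$ is one arc. It has no loop, because a loop could also be folded. □

The variable labels that occur in heavy values are called *residual*, and so are their letters. By Lemma 2, residual letters occur only in heavy segments.

**Lemma 3.** There are at most $9k$ residual labels.

*Proof.* Call a residual label a *boundary* label if one of its letters begins or ends a heavy segment. The last letter of $\alpha_x$ and the first letter of $\beta_x$ have the same owner, so there are at most $3k$ boundary labels. Let $Y$ be the set of the other residual labels.

Let $y\in Y$. Every two-letter factor containing $y^+$ or $y^-$ lies within a segment, and hence recurs in all copies of that segment. Its two sets in (C2) are therefore closed. By (∗), both letters of the factor are variable letters, and neither occurs except in this factor.

In particular, all $y$-arcs have the same neighboring letters. Each neighbor of a $y$-arc lies in the same copy of a value as that arc. Two situations can now be excluded.

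- *The $y$-arcs have no siblings.* Then $y^+$ is preceded by some $z^+$ and $y^-$ is followed by $z^-$. So the $y$-arcs are exactly the only children of the $z$-arcs. Finiteness gives $z\ne y$, and $y,z$ can be folded in series.
- *The $y$-arcs have siblings and lead to leaves.* Then the $y$-arcs are exactly the next siblings, or exactly the previous siblings, of the $z$-arcs for some $z\ne y$. None of these leaves is designated, since $y\in Y$. So $y,z$ can be folded as siblings.

Hence, for every $y\in Y$, the letter after $y^+$ has sign $+$ and the letter before $y^-$ has sign $-$. Moreover, $y^+$ is preceded by a letter of sign $-$, or $y^-$ is followed by a letter of sign $+$.

Consider the labels $y\in Y$ for which $y^+$ is preceded by a letter of sign $-$. Read to the right from $y^+$ until the first letter whose label is not in $Y$. All letters read are variable letters of sign $+$ in one segment, so we stop at $z^+$ for a boundary label $z$.

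Each letter read after $y^+$ has the same predecessor in all its occurrences. Thus $y^+$ is recovered by reading to the left from any $z^+$ for as long as the sign is $+$. The map $y\mapsto z$ is therefore injective, and there are at most $3k$ such labels $y$.

The symmetric argument bounds the remaining labels of $Y$ by $3k$. So $|Y|\le6k$. □

We now turn to the links. For a residual label $y$, call the socket type $(y,i)$ *inner* if socket $i$ is open at no $y$-arc of any value. Say that $(y,i)$ and $(z,j)$ are *glued* if every link with one of these types at one end has the other type at the other end.

**Lemma 4.** Every inner type $(y,i)$ is glued to an inner type $(z,j)$ with $z\ne y$. If $(y,i)$ and $(y,i')$ are inner and are glued to types of the same label $z$, then $\sigma_i=\sigma_{i'}$ on the $y$-arcs.

*Proof.* All links at $(y,i)$ are internal. Take one, and let $(z,j)$ be the type of its other end. The two sets in (C3) formed by the ends of links of this kind are closed. By (∗), $z$ is a variable label and the two types are glued. Hence $(z,j)$ is inner, and $\sigma_i$ is a bijection from the $y$-arcs onto the $z$-arcs.

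Suppose that $\sigma_{i'}$ is also a bijection from the $y$-arcs onto the $z$-arcs, where either $(y,i')$ is inner or $i'=0$. The arcs $B$, $\sigma_i(B)$ and $\sigma_{i'}(B)$ lie in one copy of a value, so the corresponding set in (C4) is closed.

The preorder ranks of $\sigma_i(B)$ and of $\sigma_{i'}(B)$ have equal sums over all $y$-arcs $B$. If the two bijections differed, this set would be nonempty and would omit some $y$-arc, contrary to (∗). So they are equal.

This proves the second claim. If $z=y$, we may take $i'=0$. Then every $y$-arc has an internal loop at sockets $i$ and $j$. This loop can be folded, a contradiction. □

### 4.3 Signatures of Stable Patterns

We normalize $s$ and $\theta$ by renaming and renumbering.

- Each light value $\theta(x)$ becomes an $x$-arc whose $i$-th open socket is socket $i$.
- The residual labels become new labels $y_1,y_2,\ldots$, in order of first occurrence.
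- For each $y_u$, the types that are not inner are numbered first. Next come the inner types glued to types of $y_1$, then those glued to types of $y_2$, and so on. We order these groups so that the $a$-th type in the group of $y_u$ for $y_v$ is glued to the $a$-th type in the group of $y_v$ for $y_u$.

Lemma 4 makes the last step possible. The *signature* of $s$ consists of $r$ and the following data.

- **(a)** The lengths of the heavy segments.
- **(b)** The residual letters in order of first occurrence, and the degrees of their labels.
- **(c)** For each open socket of each heavy value, the position of its arc and its socket number.
- **(d)** For each pair $u\ne v$, the number of inner types of $y_u$ glued to types of $y_v$. If this number is positive, we add the position of the $y_v$-arc to which they link the first $y_u$-arc.

By Lemma 3, these data are $O(k^2+e)$ integers of size $O(\ell)$. So the number $S$ of signatures satisfies
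$$S\le m\,\ell^{O(k^2+e)}.\tag{1}$$
In the link-free case, (c) and (d) carry no information, and $S\le m\,\ell^{O(k)}$.

**Lemma 5.** Let $s$ and $t$ have size at most $\ell$. Suppose that $s$ is stable for $H$ and $t$ is stable for $H'$, where $|H|,|H'|\ge\ell^d$. If $t\in H$ and the signatures of $s$ and $t$ agree, then $L(s)=L(t)$.

*Proof.* Let $s=r\theta$ and $t=r\theta'$ be normalized. We show that $s=t$.

*The words agree.* By (a) and Lemma 2, corresponding segments have equal lengths. So each position has the same origin in $\langle s\rangle$ and in $\langle t\rangle$: either a constant letter of $\langle r\rangle$, or a fixed offset in a copy of a fixed segment.

Suppose that at some position $\langle s\rangle$ has $\gamma$ and $\langle t\rangle$ has $\delta$, and that these are not the same constant letter. Then all positions with this pair of letters lie in segments, and they recur in every copy. The corresponding set in (C5) is thus closed. By (∗), $\gamma$ is a variable letter, and every occurrence of $\gamma$ faces $\delta$.

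Hence $\langle t\rangle=f(\langle s\rangle)$ for a letter-to-letter map $f$ that fixes the constant letters. By normalization, $f$ also fixes the letters of light values.

Every residual letter of $t$ lies in a heavy segment, so it is the image of a residual letter of $s$. By (b), there are equally many residual letters on both sides. So $f$ is a bijection between them, and it preserves the order of first occurrences. By (b) again, $f$ is the identity. Thus $s$ and $t$ have the same labeled tree and the same sockets.

*The links agree.* By (c) and the normalization of light values, $\theta$ and $\theta'$ have the same open sockets. So the inherited links agree.

Suppose that some link of $s$, from socket $i$ of a $c$-arc to socket $j$ of a $c'$-arc, is missing from $t$. Let $C$ be the set of all $c$-arcs that have such a missing link at socket $i$. This set is in (C6). Indeed, since the words agree, normalization has changed only the parameters that name it.

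Each missing link is internal in $s$, so its two sockets are not open in $\theta'$ either. Whether they are linked in $t$ therefore does not depend on the copy. Hence $C$ is closed.

By (∗), $c$ is a variable label and $C$ contains every $c$-arc. Then all links at $(c,i)$ are internal, so $c$ is residual and $(c,i)$ is inner. But (d), Lemma 4 and the numbering of sockets show that the link at socket $i$ of the first $c$-arc is the same in $s$ and in $t$. This is a contradiction. □

### 4.4 Main Theorem

**Theorem 6.** Suppose that each member of $R_*$ has at most $k$ variable labels occurring more than $d$ times, of total degree at most $e$. Without knowing $m,n,d,k$ or $e$, Algorithm *LEARN* exactly identifies $R_*$ from equivalence and membership queries in time
$$(mn)^{O(1)}\,\ell^{O(1+d+k^2+e)}.$$
In the link-free case, the time is $(mn)^{O(1)}\ell^{O(1+d+k)}$.

*Proof.* By Lemma 1, every sound pattern passes its test. An unsound pattern passes only if one of the new constants occurs in $R_*$. Different tests use disjoint sets of new constants, so at most $mn$ tests are erroneous.

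Call an iteration of the outer loop a *round*, and divide the rounds into *phases* at the resets. A negative counterexample requires an unsound member of $H\cup G$, and hence an erroneous test in the current phase. So there are at most $mn+1$ phases.

In the inner loop, consider $2|s|$ minus the number of variable labels of $s$. This quantity is positive, and every proper split and every fold decreases it. So the loop has at most $2\ell$ iterations, and $|s|$ never increases.

The resulting pattern $s$ satisfies $T\in L(s)$, whereas $T\notin L(H)$ for the previous $H$. Thus each round with a positive counterexample adds to $H$ a pattern with a new language.

Consider one phase, up to any given moment. At most $\ell^d$ of its rounds begin with $|H|<\ell^d$, at most $mn$ contain an erroneous test, and at most one is a reset. Every other round produces a pattern that is stable for the current $H$. By Lemma 5, these patterns have distinct signatures. The total number of rounds is therefore at most
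$$(mn+1)(\ell^d+S+mn+1).$$
Each round takes time polynomial in $\ell$ and in this number. The time bounds now follow from (1) and its link-free version.

Finally, each phase is finite even if $\ell$ keeps growing. Once $|H|$ is large enough, all members of $R_*$ have been enumerated and added to $G$, and no positive counterexample remains. So the algorithm halts, and its last equivalence query confirms the output. □

**Corollary 7.** Finite unions of patterns of index at most $h$ are learnable in time $(mn)^{O(1)}\ell^{O(1+h^2)}$, and arbitrary finite unions in time $m^{O(1)}\ell^{O(n^{2/3})}$. In the link-free case, the exponents of $\ell$ are $O(1+h)$ and $O(\sqrt n)$, respectively.

*Proof.* For index at most $h$, take $d=k=e=h$. In general, the labels occurring more than $d$ times have total weight at most $n/d$. Take $d=\lceil n^{2/3}\rceil$, or $d=\lceil\sqrt n\rceil$ in the link-free case. □

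## 5. Hardness Results on Learnability

In this section the learner may use equivalence, membership and subset queries. Every target is a single pattern.

The *tuple* of patterns $t_1,\ldots,t_q$ has a root with $q$ arcs, labeled by distinct constants of degree 0, and has $t_i$ attached below the $i$-th arc. Substitution acts on each component separately, and a tuple determines its components.

The *display* of a variable label $x$ is a path of two arcs. The upper one is an $x$-arc, the lower one has a constant label of the same degree, and sockets with equal numbers are linked. An instance of the display shows the value of $x$, including its designated leaf and its open sockets.

Fix a list of displays, a number $D\ge2$, and patterns $K_1,\ldots,K_N$ with $N\ge2$, called *tokens*. Let $\Pi$ be the family of tuples consisting of the displays followed by $D$ *rows*, where each row is a permutation of the tokens.

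A substitution $\theta$ is a *unifier* if $K_1\theta=\cdots=K_N\theta$. In that case $\pi\theta$ is the same for all $\pi\in\Pi$, and we denote it by $u_\theta$. Ground patterns of the form $u_\theta$ are called *separated* if no language $L(u_{\theta'})$, with $\theta'$ a unifier, contains two of them.

**Lemma 8.** Suppose that there are $M$ separated patterns of size at most $\ell$, and let $Q=\min\{M,N^{D-1}\}$. For every learner there are a target $\pi\in\Pi$ and a teacher such that the learner needs at least $Q$ steps. During the first $Q-1$ steps, all counterexamples to equivalence queries have size at most $\ell$.

*Proof.* Let $U$ be the set of all ground patterns $u_\theta$. Then $U\subseteq L(\pi)$ for every $\pi\in\Pi$.

We take generic instances with constants that do not occur in $\Pi$. If $\hat s\in U$, then restoring the variable labels, as in Lemma 1, gives $s=u_{\theta'}$ for a unifier $\theta'$. In particular, $L(s)\subseteq U$.

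Run the learner for $Q-1$ steps, treating an output as an equivalence query. Answer as follows.

- Answer membership queries according to $U$.
- For a subset query $R$, return some $\hat s\notin U$ with $s\in R$, if there is one. Otherwise $L(R)\subseteq U$, and we answer "yes".
- For an equivalence query $R$, return a separated pattern outside $L(R)$, if there is one. Otherwise, since $|R|<M$, some $s\in R$ covers two separated patterns. Then $\hat s\notin U$ and $|\hat s|\le\ell$, and we return $\hat s$.

Fewer than $Q$ ground patterns are declared negative in this way, and all of them lie outside $U$. The answers are correct for every $\pi\in\Pi$ whose language avoids these patterns.

Choose the $D$ permutations uniformly and independently, and fix a ground pattern $w\notin U$. If $w=\pi\theta$, then $\theta$ is not a unifier.

Condition on the first row. Together with $w$, it determines the set $A$ of tokens whose instance equals the first component of that row in $w$. We have $1\le|A|<N$. In each other row, the tokens of $A$ must occupy exactly the places where $w$ has that component. For one row, this has probability at most $1/\binom N{|A|}\le1/N$. Hence
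$$\Pr[w\in L(\pi)]\le N^{-(D-1)}.$$

By the union bound, all answers are correct for some $\pi\in\Pi$. Every equivalence query has received a counterexample, so the learner has not identified $\pi$. □

We shall use the following observation. If one token is ground, then every unifier gives ground values to the labels in the tokens. Ground patterns $u_\theta$ that differ in the displays of these labels are then separated.

**Theorem 9.** Let $\mathcal P$ be any set of profiles, and consider the finite unions of patterns whose profiles lie in $\mathcal P$. The following are equivalent.

1. The class is learnable in polynomial time from equivalence and membership queries.
2. The class is learnable in polynomial time from equivalence, membership and subset queries.
3. The indices of the profiles in $\mathcal P$ are bounded.

The same holds in the link-free case.

*Proof.* Corollary 7 shows that (3) implies (1), and (1) implies (2).

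Fix a profile of index $h\ge3$. Let $x_1,\ldots,x_\kappa$ be its labels that occur at least $h$ times, and let $e_1,\ldots,e_\kappa$ be their degrees. Let $K$ be the path with labels
$$x_1\,x_2\cdots x_\kappa\,b,$$
where $b$ is a constant. Join the sockets of each $x_i$ in pairs by loops. If $e_i$ is odd, link its last socket to $b$. The degree of $b$ is the number of odd $e_i$.

Let $C$ be the ground path
$$c_1\,a^N\,c_2\,a^N\cdots a^N\,c_\kappa\,b,$$
where $a$ has degree 0. The arc $c_i$ has $N\lfloor e_i/2\rfloor$ loops. If $e_i$ is odd, it also has a link to the same socket of $b$ as $x_i$ has.

Take $K$ and $N-1$ copies of $C$ as tokens, and let $D=h-1$. Add displays, at least one for each label, so that the members of $\Pi$ have exactly the given profile.

A unifier is obtained by cutting $C$ into $\kappa$ pieces above $b$, with $c_i$ in the $i$-th piece. Each run $a^N$ offers at least $N$ places for a cut. For each loop of $x_i$, we reserve $N$ loops of $c_i$, choose one of them, and make its two ends open. The remaining labels receive single constant arcs.

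Different choices give different displays. We thus obtain at least
$$N^{\kappa-1+\sum_i\lfloor e_i/2\rfloor}\ \ge\ N^{h/2-1}$$
separated patterns, because $1+\lfloor e_i/2\rfloor\ge(1+e_i)/2$ and the weights sum to at least $h$.

Also $N^{D-1}\ge N^{h/2-1}$. For the fixed profile, the targets and the separated patterns have size $O(N^2)$. By Lemma 8, time $N^{h/2-1}$ is needed with $m=1$ and $n,\ell=O(N^2)$. If $h$ is unbounded on $\mathcal P$, no polynomial bound can hold. So (2) implies (3).

When all degrees are 0, the construction uses no links. □

**Theorem 10.** For one pattern of size at most $n$ and counterexamples of size $O(n^2)$, the optimal learning time from equivalence and membership queries, with or without subset queries, is $n^{\Theta(n^{2/3})}$. In the link-free case it is $n^{\Theta(\sqrt n)}$.

*Proof.* The upper bounds are in Corollary 7. In both constructions below, all variable labels have degree 0 and are displayed once.

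*The link-free case.* Take as tokens the paths $x_iy_i$ for $1\le i\le k$ and the ground path $a^{k+2}$. Let $N=D=k+1$. The substitutions
$$x_i\mapsto a^{j_i},\qquad y_i\mapsto a^{k+2-j_i}\qquad(1\le j_i\le k+1)$$
give $(k+1)^k$ separated patterns of size $O(k^3)$. The targets have size $O(k^2)$. Lemma 8 gives the bound $(k+1)^k$, which is $n^{\Omega(\sqrt n)}$ for $k=\Theta(\sqrt n)$.

*The general case.* Take $N=2k$ tokens, the $i$-th being a single $x_i$-arc, and let $D=k^2$. The targets have size $O(k^3)$.

For each vector $J=(j_{uv})_{1\le u<v\le k}$ with entries in $\{1,\ldots,k\}$, define a ground pattern $C_J$ of depth one. Its arcs form $k$ groups,
$$(a\,c_1\,a)\,(a\,c_2\,a)\cdots(a\,c_k\,a).$$
The constants $c_u$ have suitable degrees, and exactly $j_{uv}$ links join $c_u$ to $c_v$.

Let $\theta_J(x_i)$ be $C_J$ with its $i$-th $a$-leaf designated. Then $\theta_J$ is a unifier, and $|u_{\theta_J}|=O(k^6)$.

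We show that these patterns are separated. Suppose that $u_{\theta_J}\in L(u_{\theta'})$ for a unifier $\theta'$. All values $\theta'(x_i)$ consist of one pattern $g$, with designated leaves $l_1,\ldots,l_{2k}$.

Some substitution turns $g$ into $C_J$. The displays show that it takes $l_i$ to the $i$-th $a$-leaf. So $g$ has depth one, and each of its arcs becomes a run of consecutive siblings. The arcs of $g$ from $l_{2u-1}$ to $l_{2u}$ therefore produce exactly the $u$-th group.

A link between different groups cannot be internal to one copy of a value, so it is inherited from $g$. Hence $j_{uv}$ is the number of links of $g$ between the $u$-th and the $v$-th of these intervals of arcs. Thus $\theta'$ determines $J$.

Lemma 8 gives the bound $k^{k(k-1)/2}$, which is $n^{\Omega(n^{2/3})}$ for $k=\Theta(n^{1/3})$. □

Finally, the order of siblings is essential to Theorem 6. An *unordered term tree* is a link-free pattern with this order forgotten.

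**Theorem 11.** Learning one unordered term tree with two variable labels from equivalence, membership and subset queries requires time $2^{\Omega(\sqrt n)}$, even with counterexamples of size $O(n)$.

*Proof.* The proof of Lemma 8 does not use the order of siblings, because the components of a tuple hang below distinct constants.

Take two tokens. The first is a root with two leaf arcs $x$ and $y$. The second is a root with $q$ leaf arcs carrying distinct constants. Display $x$ and $y$, and let $D=q+1$.

Each of the $2^q-2$ ways to divide the constants into two nonempty parts, one for $x$ and one for $y$, gives a unifier. Their displays differ, so the resulting patterns are separated. They and the targets have size $O(q^2)$. Lemma 8 gives the bound $2^q-2$. □

## 6. Conclusions

With labels in infinite supply and finite sets of patterns as hypotheses, bounded index is exactly the condition on profiles under which equivalence and membership queries learn unions of linked term trees in polynomial time. In particular, the superset queries used in [10] cannot be replaced by equivalence, membership and subset queries together. For the unrestricted classes with counterexamples of polynomial size, the optimal time is $n^{\Theta(\sqrt n)}$ for trees and $n^{\Theta(n^{2/3})}$ when cross links are allowed.

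For index $h$, the exponent of the learning time is $\Theta(h)$ in the link-free case. With links, we have placed it only between $\Omega(h)$ and $O(h^2)$. We also leave open whether superset and equivalence queries learn all finite unions of linked term trees in polynomial time, and whether unordered term trees with a single frequently repeated label are learnable in polynomial time without superset queries.

## References

1) Amoth, T.R., Cull, P. and Tadepalli, P.: On exact learning of unordered tree patterns, *Machine Learning*, Vol.44, pp.211–243 (2001).
2) Angluin, D.: Queries and concept learning, *Machine Learning*, Vol.2, pp.319–342 (1988).
3) Angluin, D.: Negative results for equivalence queries, *Machine Learning*, Vol.5, pp.121–150 (1990).
4) Arimura, H., Ishizaka, H. and Shinohara, T.: Learning unions of tree patterns using queries, *Theoretical Computer Science*, Vol.185, No.1, pp.47–62 (1997).
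5) Arimura, H., Sakamoto, H. and Arikawa, S.: Efficient learning of semi-structured data from queries, *Proc. ALT 2001, LNAI 2225*, pp.315–331 (2001).
6) Harju, T. and Karhumäki, J.: Many aspects of defect theorems, *Theoretical Computer Science*, Vol.324, pp.35–54 (2004).
7) Jeż, A.: Context unification is in PSPACE, *Proc. ICALP 2014* (2014).
8) Kearns, M. and Pitt, L.: A polynomial-time algorithm for learning $k$-variable pattern languages from examples, *Proc. COLT 1989*, pp.57–71 (1989).
9) Matsumoto, S., Shoudai, T., Uchida, T., Miyahara, T. and Suzuki, Y.: Learning of finite unions of tree patterns with internal structured variables from queries, *IEICE Trans.*, Vol.E91-D, No.2, pp.222–230 (2008).
10) Matsumoto, S., Suzuki, Y., Shoudai, T., Miyahara, T. and Uchida, T.: Learning of finite unions of tree patterns with repeated internal structured variables from queries, *IPSJ Trans. Mathematical Modeling and Its Applications*, Vol.2, No.3, pp.127–137 (2009).
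11) Okada, R., Matsumoto, S., Uchida, T., Suzuki, Y. and Shoudai, T.: Exact learning of finite unions of graph patterns from queries, *Proc. ALT 2007* (2007).
12) Plotkin, G.D.: A note on inductive generalization, *Machine Intelligence*, Vol.5, pp.153–163 (1970).
13) Saarela, A.: Systems of word equations, polynomials and linear algebra: A new approach, arXiv:1401.7498 (2014).
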